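# A SHORT PROOF OF EPSILON-DOMINANCE FOR KERNEL SHRINKAGE OF A NORMAL MEAN UNDER A MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

This note concerns the kernel estimator of a normal mean vector studied by Serdobolskii [1, Chapter VI]. Theorem 6.1 of that chapter compares its risk with the risk of the best component-wise rule, and asserts a relative remainder of order $n^{-1/4}$ uniformly over all mean vectors. **In that generality the assertion is false**, both for this estimator and for any other (Remark 3).

We give a short proof of a corrected theorem. It holds for every dimension, sample size and mean vector, and its remainder depends explicitly on the spread of the means. When the standardized means have a bounded ninth moment, it gives the order $n^{-1/4}$ with exactly the parameters proposed in [1]. With other parameters, a bounded second moment gives the better order $n^{-2/5}\ln n$.

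Let $\bar{\mathbf x}$ be the mean of $N$ independent observations from $\mathbf N(\mu,I)$ in dimension $n$. As in [1], put $\mathbf u=\sqrt n\,\bar{\mathbf x}$, $\mathbf v=\sqrt n\,\mu$ and $y=n/N$. Then the $u_i\sim\mathbf N(v_i,y)$ are independent. The risk of an estimator is

$$R(\widehat{\mathbf v})=n^{-1}\sum_i\mathbf E\,(\widehat v_i-v_i)^2 .$$

We write $k_d$ for the density of $\mathbf N(0,d)$ and $Z$ for a standard normal variable. The letter $a$ denotes absolute constants, which may differ from line to line.

**Remark 1.** The comparison with the best component-wise rule goes back to Robbins [2]. Zhang [3] treated it with a Fourier kernel. Jiang and Zhang [4] obtained faster rates than ours for a different, maximum likelihood, estimator.

Apart from [1], the closest work is that of Brown and Greenshtein [5]. They prove asymptotic optimality of a clipped Gaussian kernel rule when the means grow more slowly than any power of $n$, using Bernstein's inequality, a leave-one-out estimator and a union bound over a grid. Kernel estimators of a logarithmic derivative, for identically distributed data and an independent test point, are studied in [6, 7, 8]. The proof in [6] uses concentration and several density regions, and the proof in [7] uses a Hellinger-distance inequality originating in [4].

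Here one pointwise inequality, (8) below, and one variance calculation replace these tools. The probability that the random denominator is small never has to be estimated.

Several ingredients are borrowed. The separation of smoothing error from sampling error, the differentiation with respect to the variance, and the conditioning on $u_i$ come from [1]. Inequality (6) is a case of a known bound for normal mixtures; see [4] and [9, Lemma 39]. The rearrangement of a ratio in (7) is familiar from self-normalized importance sampling; compare [10, Theorem 2.1].

## The Best Estimation Function and the Spread of the Means

Put

$$f_d(t)=n^{-1}\sum_i k_d(t-v_i),\qquad r_d=f_d'/f_d .$$

**Remark 2.** The risk of a component-wise rule $\widehat v_i=\varphi(u_i)$ equals $\mathbf E\,(\varphi(U)-V)^2$, where $V$ is drawn uniformly from the list $v_1,\dots,v_n$ and $U=V+\sqrt y\,Z$ with $Z$ independent of $V$. Among all measurable $\varphi$ it is therefore smallest for

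$$\varphi^{\rm opt}(t)=\mathbf E\,(V\mid U=t)=t+y\,r_y(t).$$

Call the minimum $R_{\rm opt}$. The choice $\varphi(t)=t$ shows that $R_{\rm opt}\le y$.

We are interested in inequalities of the form

$$R(\widehat{\mathbf v})\le\big(\sqrt{R_{\rm opt}}+\sqrt\rho\,\big)^2. \tag{1}$$

Theorem 6.1 of [1] claims (1), for the estimator (3) below, with $\rho<ayn^{-1/4}$ for every $\mathbf v$.

**Remark 3.** *Fix $n$ and $y$. If some estimator satisfies (1) for all $\mathbf v$ with the same $\rho$, then $\rho\ge y$.*

*Proof.* By scaling, take $y=1$. Let $\Delta$ be the least distance between distinct values among the $v_j$. Rounding $u_i$ to the nearest $v_j$ is a component-wise rule. Its error is at most $2|u_i-v_i|$, and is zero when $|u_i-v_i|<\Delta/2$. Hence

$$R_{\rm opt}\le4\,\mathbf E\,Z^2\operatorname{ind}(|Z|\ge\Delta/2). \tag{2}$$

Now take $\mathbf v=A\xi$ with $\xi\sim\mathbf N(0,I)$, and average (1) over $\xi$. The left side is at least the Bayes risk $A^2/(1+A^2)$. As $A\to\infty$, the right side tends to $\rho$, by (2) and bounded convergence. □

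So the claim of [1] fails as soon as $an^{-1/4}<1$. One point at which its proof breaks down is the last integral in Lemma 6.4. That integral grows with $n^{-1}\sum_i v_i^2$, but is bounded there independently of $\mathbf v$. The need for a restriction also agrees with the lower bounds of Shen and Wu [11, Appendix D] for random means.

We measure the spread of the means by the scale-free quantities

$$M(\sigma)=\int\min\big(f_y(t),\,\sigma/\sqrt y\,\big)\,dt,\qquad m_p=1+y^{-1/2}\min_c\Big(n^{-1}\sum_i|v_i-c|^p\Big)^{1/p}.$$

In the original variables, $m_2\le1+|\mu|/\sqrt y$.

**LEMMA 1.** *For $p\ge1$ and $\sigma\ge0$, we have $M(\sigma)\le a_p(m_p\sigma)^{p/(p+1)}$, where $a_p$ depends only on $p$.*

*Proof.* Take $y=1$ and $\sigma>0$, and let $c$ attain the minimum in $m_p$. For every $T>0$, Markov's inequality gives

$$M(\sigma)\le2\sigma T+\mathbf P(|U-c|>T)\le2\sigma T+a_p(m_p/T)^p .$$

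Choose $T=m_p(m_p\sigma)^{-1/(p+1)}$. □

## Risk of the Kernel Estimator

For $0<\varepsilon\le y$ and $\delta\ge0$, the estimator of [1] is

$$\widehat v_i=u_i+y\,\widehat r(u_i),\qquad \widehat r=\operatorname{ind}(\widehat f>\delta)\,\frac{\widehat f'}{\widehat f},\qquad \widehat f(t)=n^{-1}\sum_j k_\varepsilon(t-u_j). \tag{3}$$

Dividing $\mathbf u$ and $\mathbf v$ by $\sqrt y$ replaces $(y,\varepsilon,\delta)$ by $(1,\varepsilon/y,\delta\sqrt y)$ and divides all risks by $y$. Until the statement of the theorem we therefore take $y=1$, and abbreviate

$$f=f_1,\qquad g=f_{1+\varepsilon},\qquad r=g'/g,\qquad \tau=\frac1{n\sqrt\varepsilon}.$$

Note that $\mathbf E\,\widehat f=g$ and $\mathbf E\,\widehat f'=g'$, and that $f\le\sqrt2\,f_d$ for $1\le d\le2$.

For any mixture $h(t)=n^{-1}\sum_jk_d(t-b_j)$, the ratio $h^{(l)}(t)/h(t)$ is a weighted mean of the numbers $(k_d^{(l)}/k_d)(t-b_j)$, with weights proportional to $k_d(t-b_j)$. Jensen's inequality therefore gives, for convex $\Psi$,

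$$h(t)\,\Psi\Big(\frac{h^{(l)}(t)}{h(t)}\Big)\le n^{-1}\sum_j\Big[k_d\,\Psi\Big(\frac{k_d^{(l)}}{k_d}\Big)\Big](t-b_j). \tag{4}$$

Take $\Psi(x)=x^4$ or $\Psi(x)=e^{x^2/4}$ and integrate. Since $k_d^{(l)}/k_d$ is a polynomial and $\mathbf E\,e^{Z^2/4}=\sqrt2$, we get

$$\int\big(f_d^{(l)}/f_d\big)^4f_d\,dt\le a\quad(l\le3,\ 1\le d\le2),\qquad \int e^{r^2/4}g\,dt\le\sqrt2 . \tag{5}$$

Next take $h=\widehat f$, $l=1$ and $\Psi(x)=e^{\varepsilon x^2/2}$. The right side of (4) then equals $k_\varepsilon(0)$, while $\widehat f(u_i)\ge k_\varepsilon(0)/n$. Hence, for every sample and every $i$,

$$\big|\widehat f'(u_i)/\widehat f(u_i)\big|\le\Lambda,\qquad\text{where }\Lambda^2=2\varepsilon^{-1}\ln(en). \tag{6}$$

The next two lemmas bound the smoothing error and the sampling error,

$$\rho_1=\int(r-r_1)^2f\,dt,\qquad \rho_2=n^{-1}\sum_i\mathbf E\,\big(\widehat r(u_i)-r(u_i)\big)^2 .$$

**LEMMA 2.** $\rho_1\le a\varepsilon^2$.

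*Proof.* The heat equation $\partial f_d/\partial d=f_d''/2$ gives

$$2\,\frac{\partial r_d}{\partial d}=\frac{f_d'''}{f_d}-\frac{f_d'}{f_d}\cdot\frac{f_d''}{f_d}.$$

By (5) and the Cauchy–Schwarz inequality, for $1\le d\le2$ the right side has norm at most $a$ in $L^2(f_d\,dt)$, and hence also in $L^2(f\,dt)$. Integrate over $d$ from $1$ to $1+\varepsilon$ and apply Minkowski's inequality. □

**LEMMA 3.** $\rho_2\le a\ln(en)\,\big[\varepsilon^{-1}M(\tau)+M(\delta)\big]$.

*Proof.* Fix $i$, condition on $u_i=t$, and write $\mathbf E_t$ for the conditional expectation. With all functions evaluated at $t$, put

$$D=|\widehat f-g|+\sqrt\varepsilon\,|\widehat f'-g'|,\qquad \eta=\min(1,D/g),\qquad w_\sigma=\min(1,\sigma/g).$$

The ratio $q=\widehat f'/\widehat f$ satisfies

$$g\,(q-r)=(\widehat f'-g')-q\,(\widehat f-g). \tag{7}$$

By (6) and $\Lambda\ge\varepsilon^{-1/2}$, it follows that $|q-r|\le\Lambda D/g$. We claim that

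$$|\widehat r-r|\le(\Lambda+|r|)\,\eta+|r|\,w_\delta . \tag{8}$$

There are three cases.

- If $D\ge g$, then $\eta=1$, and (8) follows from $|\widehat r|\le\Lambda$.
- If $D<g$ and $\widehat f>\delta$, then $|\widehat r-r|=|q-r|\le\Lambda\eta$.
- If $D<g$ and $\widehat f\le\delta$, then $\widehat r=0$, and $g\le D+\delta$ gives $\eta+w_\delta\ge1$.

To bound $\eta$, let $\psi$ be either $k_\varepsilon$ or $\sqrt\varepsilon\,k_\varepsilon'$. In both cases $\psi^2\le k_\varepsilon/\sqrt\varepsilon$ and $|\psi|\le1/(2\sqrt\varepsilon)$. Before conditioning, the sum $n^{-1}\sum_j\psi(t-u_j)$ therefore has variance at most $\tau g$. Fixing $u_i=t$ deletes one term from this variance and moves the mean by at most $\tau$. Thus $\mathbf E_tD^2\le4(\tau g+\tau^2)$. Using this when $g\ge\tau$, and $\eta\le1$ otherwise, we get $\mathbf E_t\eta^2\le8w_\tau$.

Square (8), apply $\mathbf E_t$, integrate against the density of $u_i$, and average over $i$. The average of these densities is $f$, so

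$$\rho_2\le24\int\big(\Lambda^2w_\tau+r^2w_\tau+r^2w_\delta\big)f\,dt .$$

Since $f\le\sqrt2\,g$, we have $\int w_\sigma f\,dt\le\sqrt2\,M(\sigma)$. The inequality $x\le e^x$ at $x=r^2/4-\ln n$ gives $r^2\le4\ln n+4n^{-1}e^{r^2/4}$. Hence, by (5),

$$\int r^2w_\sigma f\,dt\le4\sqrt2\,M(\sigma)\ln n+8/n .$$

Finally, $1/n\le M(\tau)$, because $f\le1$ and $\tau\ge1/n$ imply $\min(f,\tau)\ge f/n$. Adding the three terms proves the lemma. □

**THEOREM.** *For all $n$, $N$ and $\mathbf v$, and all $0<\varepsilon\le y$ and $\delta\ge0$, the estimator (3) satisfies*

$$R(\widehat{\mathbf v})\le\big(\sqrt{R_{\rm opt}}+\sqrt\rho\,\big)^2,$$

*where, with $\theta=\varepsilon/y$,*

$$\rho=ay\Big\{\theta^2+\ln(en)\Big[\theta^{-1}M\Big(\frac1{n\sqrt\theta}\Big)+M(\delta\sqrt y)\Big]\Big\}. \tag{9}$$

*In particular:*

*(a) For the parameters $\varepsilon=yn^{-18/143}$ and $\delta=y^{-1/2}n^{-40/143}$ of* [1],

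$$\rho<a\,m_9^{9/10}\,y\,n^{-1/4}.$$

*(b) For $\varepsilon=y(2n)^{-1/5}$ and $\delta=y^{-1/2}n^{-3/5}$,*

$$\rho\le a\,m_2^{2/3}\,y\,n^{-2/5}\ln(en).$$

*With the parameters in (b), therefore, $\rho<ayn^{-1/4}$ with an absolute constant for every $\mathbf v$ such that $m_2\le n^{1/5}$.*

*Proof.* Take $y=1$ and write

$$\widehat v_i-v_i=\big(\varphi^{\rm opt}(u_i)-v_i\big)+(r-r_1)(u_i)+(\widehat r-r)(u_i).$$

Minkowski's inequality gives $\sqrt{R(\widehat{\mathbf v})}\le\sqrt{R_{\rm opt}}+\sqrt{\rho_1}+\sqrt{\rho_2}$. Lemmas 2 and 3 now yield (9).

For (a), apply Lemma 1 with $p=9$. Here $\varepsilon^2=\delta^{9/10}=n^{-36/143}$. Since $\tau=n^{-134/143}$, the term $\varepsilon^{-1}\tau^{9/10}$ is no larger. The logarithm is absorbed because $36/143>1/4$.

For (b), apply Lemma 1 with $p=2$. Each of $\varepsilon^2$, $\varepsilon^{-1}\tau^{2/3}$ and $\delta^{2/3}$ is at most $an^{-2/5}$. If $m_2\le n^{1/5}$, then $m_2^{2/3}n^{-2/5}\le n^{-4/15}$, and $4/15>1/4$. □

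**Corollary.** *With the parameters in (b), and uniformly over all $\mathbf v$ with $m_2\le n^{1/5}$,*

$$R(\widehat{\mathbf v})\le R_{\rm opt}+ayn^{-1/8}.$$

This follows by expanding the square in the theorem and using $R_{\rm opt}\le y$. Thus, for any $c,\omega>0$ and $n_0(c,\omega)<n<cN$, the estimator (3) dominates every component-wise rule to within $\omega$ on this set of mean vectors.

**Remark 4.** *For the parameters in (a), a bound on $m_2$ alone does not give the order $n^{-1/4}$.* So the change of parameters in (b) cannot be avoided.

*Proof.* Let $y=1$, let $n$ be large, and put

$$L=\ln n,\qquad b=\lfloor n\delta\sqrt\varepsilon\rfloor,\qquad J=\big\lfloor(n/(bL^2))^{1/3}\big\rfloor .$$

Place $b$ of the means at each of the points $L,2L,\dots,JL$, and the rest at $0$. Then $m_2\le2$, and (2) gives $R_{\rm opt}=o(1/n)$.

With probability tending to one, $|u_j-v_j|\le L/4$ for all $j$. On this event, whenever $v_i\ne0$,

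$$\widehat f(u_i)\le(2\pi\varepsilon)^{-1/2}\big(b/n+e^{-L^2/8}\big)<\delta,$$

so that $\widehat v_i=u_i$. Consequently $R(\widehat{\mathbf v})\ge bJ/(2n)$ for large $n$. This lower bound is of order $n^{-98/429}(\ln n)^{-2/3}$, and $98/429<1/4$. □

We do not claim that the ninth moment in (a) or the rate in (b) is optimal.
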